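\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\nullsp}[1]{\mathcal{N}(#1)}
\newcommand{\bK}{\mathbb{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Riccati Equation $XWW^*WX=W^*$ without the Schur Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of K\k{e}dzierski's theorem describing all solutions of $XWW^*WX=W^*$, for a real or complex matrix $W$ of any size and rank. By associativity, every solution satisfies $(W^*W)^2X=X(WW^*)^2$. Hence it is block diagonal in the bases given by any SVD of $W$, and the blocks can be read off from the equation. We also give a direct proof of his result that $B^+A^+$ is a solution for $W=AB$ exactly when $(AB)^+=B^+A^+$. An example shows that the equation $XWX=W^+$ is, in general, strictly weaker than the Riccati equation.
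\end{abstract}

\section{Introduction}
According to a criterion of Greville~\cite{Greville}, the reverse order law $(AB)^+=B^+A^+$ is equivalent to $A^+ABB^*A^*ABB^+=BB^*A^*A$. Taking $W=AB$ and $X=B^+A^+$, K\k{e}dzierski~\cite{Ked} was led from this identity to the algebraic Riccati equation
\begin{equation}\label{eq:riccati}
XWW^*WX=W^*.
\end{equation}
His main result~\cite[Theorem~5.1]{Ked} states that, for an arbitrary $W$ with singular value decomposition $W=U\Sigma V^*$, the solutions are the matrices
\[X=V\Sigma^+DU^*+P_{\nullsp{W}}YP_{\nullsp{W^*}}.\]
Here $Y$ is unrestricted, and $D$ is block diagonal, with one involution for each distinct positive singular value and zeros elsewhere.

The proof in~\cite{Ked}, the only earlier one known to us, uses the Schur method. It matches solutions with certain invariant subspaces of an auxiliary matrix of order $m+n$, where $W$ is $m$-by-$n$. It then diagonalizes that matrix and finds how each such subspace splits into eigenspaces~\cite[Lemmas~4.1, 3.2 and~3.3]{Ked}. Finally, it parametrizes bases of these subspaces and recovers $X$ by a matrix inversion.

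We replace these steps with one line. For $G=WW^*W$, bracketing the product $XGXGX$ in two ways yields a \emph{linear} equation for $X$, which forces $V^*XU$ to be block diagonal. Rectangular matrices, null spaces and multiple singular values need no separate treatment. The whole proof consists of Lemma~\ref{lem:trick} and the argument under Theorem~\ref{thm:main}, and the only theorem it uses is the existence of the SVD.

The underlying idea is classical. A square root of a matrix commutes with that matrix, and a matrix commuting with a diagonal one splits into blocks, cf.~\cite[Chapter~VIII]{Gantmacher}. Our contribution is to observe that the rectangular form of this idea solves~\eqref{eq:riccati} completely. For earlier work on the equation $XAX=B$ see~\cite{Ohio}, and for Hermitian or (skew-)symmetric coefficients see~\cite{BFJ,KL}. No result of these papers is needed here.

In~\cite{Ked}, the connection with the reverse order law is established by quoting a criterion of Tian~\cite{Tian}. In Section~\ref{sec:rol} we prove it directly. The last two sections correct two side statements of~\cite{Ked}, neither of which affects its main theorem.

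\section{Notation}
Throughout, $\bK$ is $\mathbb{R}$ or $\mathbb{C}$, and all matrices have entries in $\bK$. We write $A^*$ for the conjugate transpose of $A$, $A^+$ for its Moore--Penrose pseudoinverse and $\nullsp{A}$ for its null space. The orthogonal projection onto a subspace $L$ is $P_L$. In a block diagonal matrix $\diag(\ldots)$ the last block may be rectangular, and it may have no rows or no columns. For background on pseudoinverses see~\cite{BG}.

\section{Preliminaries}
Let $W\in\bK^{m\times n}$ have rank $r$. Let $\sigma_1>\ldots>\sigma_t$ be its distinct positive singular values, with multiplicities $s_1,\ldots,s_t$, and put $\sigma_0=0$. Fix any singular value decomposition (SVD) over $\bK$,
\[W=U\Sigma V^*,\qquad \Sigma=\diag(\sigma_1I_{s_1},\ldots,\sigma_tI_{s_t},0)\in\bK^{m\times n}.\]
Split the unitary matrices $U,V$ accordingly,
\[U=[\,U_1\mid\cdots\mid U_t\mid U_0\,],\qquad V=[\,V_1\mid\cdots\mid V_t\mid V_0\,].\]
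Thus $U_i$ and $V_i$ have $s_i$ columns for $i\ge1$, while $U_0$ has $m-r$ columns and $V_0$ has $n-r$. In these terms
\[W^+=V\Sigma^+U^*,\qquad \Sigma^+=\diag(\sigma_1^{-1}I_{s_1},\ldots,\sigma_t^{-1}I_{s_t},0)\in\bK^{n\times m},\]
\[P_{\nullsp{W}}=V_0V_0^*,\qquad P_{\nullsp{W^*}}=U_0U_0^*.\]

\section{Associativity Trick}
\begin{lemma}\label{lem:trick}
If $W\in\bK^{m\times n}$ and $X\in\bK^{n\times m}$ satisfy~\eqref{eq:riccati}, then $(W^*W)^2X=X(WW^*)^2$.
\end{lemma}

\begin{proof}
Put $G=WW^*W$, so that $XGX=W^*$. Then
\[(W^*W)^2X=W^*GX=(XGX)GX=XG(XGX)=XGW^*=X(WW^*)^2.\qedhere\]
\end{proof}

\section{Main Result}
\begin{theorem}[{\cite[Theorem~5.1]{Ked}}]\label{thm:main}
Let $W=U\Sigma V^*$ be any SVD of any matrix $W\in\bK^{m\times n}$. The solutions $X\in\bK^{n\times m}$ of~\eqref{eq:riccati} are exactly the matrices
\begin{equation}\label{eq:soln}
X=V\Sigma^+DU^*+P_{\nullsp{W}}YP_{\nullsp{W^*}},
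\end{equation}
where $Y\in\bK^{n\times m}$ is arbitrary and
\[D=\diag(X_1,\ldots,X_t,0)\in\bK^{m\times m},\qquad X_i\in\bK^{s_i\times s_i},\qquad X_i^2=I_{s_i}.\]
\end{theorem}

\begin{proof}
Let $Z=V^*XU$, with blocks $Z_{ij}=V_i^*XU_j$ for $0\le i,j\le t$. Equation~\eqref{eq:riccati} is equivalent to
\begin{equation}\label{eq:diagonal}
Z\Sigma\Sigma^*\Sigma Z=\Sigma^*.
\end{equation}
If $Z$ is a solution, then Lemma~\ref{lem:trick}, applied to $\Sigma$ and $Z$, gives $(\Sigma^*\Sigma)^2Z=Z(\Sigma\Sigma^*)^2$, that is,
\[\sigma_i^4Z_{ij}=\sigma_j^4Z_{ij}\qquad\text{for }0\le i,j\le t.\]
The numbers $\sigma_0^4,\ldots,\sigma_t^4$ are distinct, so $Z_{ij}=0$ for $i\neq j$.

For any block diagonal $Z$, equation~\eqref{eq:diagonal} reads $\sigma_i^3Z_{ii}^2=\sigma_iI_{s_i}$ in the blocks $i=1,\ldots,t$, and $0=0$ elsewhere. Its solutions are therefore exactly the matrices
\begin{equation}\label{eq:blocks}
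Z=\diag(\sigma_1^{-1}X_1,\ldots,\sigma_t^{-1}X_t,E),\qquad X_i^2=I_{s_i},\qquad E\in\bK^{(n-r)\times(m-r)}.
\end{equation}
Equivalently, $X=V\Sigma^+DU^*+V_0EU_0^*$. This is the family~\eqref{eq:soln}, because
\[P_{\nullsp{W}}YP_{\nullsp{W^*}}=V_0(V_0^*YU_0)U_0^*\]
and $V_0^*YU_0$ takes every value $E$ (choose $Y=V_0EU_0^*$).
\end{proof}

\begin{corollary}[{\cite[Corollaries~5.2 and~5.3]{Ked}}]\label{cor:identities}
Every solution $X$ of~\eqref{eq:riccati} satisfies
\[XWX=W^+,\qquad (WX)^3=WX,\qquad (XW)^3=XW.\]
\end{corollary}

\begin{proof}
By~\eqref{eq:blocks} we have $Z\Sigma Z=\Sigma^+$, which is the first identity. It gives $(WX)^3=WW^+WX=WX$ and $(XW)^3=XWW^+W=XW$.
\end{proof}

\begin{remark}
The size of $D$ is misprinted as $n\times m$ in~\cite[Theorem~5.1]{Ked}. The product $\Sigma^+DU^*$ requires $m\times m$, which is also the size used in the code in~\cite[Section~9]{Ked}.
\end{remark}

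\begin{remark}
The two proofs are related as follows. The auxiliary matrix of~\cite{Ked} and its square are
\[M=\begin{bmatrix}0&WW^*W\\W^*&0\end{bmatrix},\qquad
M^2=\begin{bmatrix}(WW^*)^2&0\\0&(W^*W)^2\end{bmatrix}.\]
The first block of $M^2$ is used in~\cite[Lemma~3.1]{Ked} to find the eigenvalues of $M$. Lemma~\ref{lem:trick} says that the graph of $X$ is invariant under $M^2$. This already separates the blocks, so the invariant subspaces of $M$ never have to be described.
\end{remark}

\section{The Reverse Order Law}\label{sec:rol}
Two standard properties of $B^+A^+$ single out $W^+$ among the solutions. The rank bound is part of~\cite[Lemma~3.4]{Ked}. The second property is a form of the familiar fact that a product of two orthogonal projections has no negative eigenvalue.

\begin{lemma}\label{lem:product}
Let $A\in\bK^{m\times k}$, $B\in\bK^{k\times n}$, $W=AB$ and $X=B^+A^+$. Then $\rank X\le\rank W$, and $I+WX$ is invertible.
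\end{lemma}

\begin{proof}
The SVD gives $B^+=(B^*B)^+B^*$ and $A^+=A^*(AA^*)^+$. Hence $X=(B^*B)^+W^*(AA^*)^+$, which proves the rank bound.

Consider the orthogonal projections $Q=BB^+$ and $R=A^+A$. Exchanging the two factors of a product preserves its non-zero eigenvalues. So the matrices
\[WX=A(QA^+),\qquad (QA^+)A=Q(QR),\qquad (QR)Q=(RQ)^*(RQ)\]
have the same non-zero eigenvalues. The last one is positive semidefinite, hence $-1$ is not an eigenvalue of $WX$.
\end{proof}

\begin{theorem}\label{thm:rol}
Let $A\in\bK^{m\times k}$, $B\in\bK^{k\times n}$, $W=AB$ and $X=B^+A^+$. Then
\[X=W^+\quad\Longleftrightarrow\quad XWW^*WX=W^*\quad\Longleftrightarrow\quad XWX=W^+.\]
\end{theorem}

\begin{proof}
The first condition implies the second by Theorem~\ref{thm:main} with $X_i=I_{s_i}$ and $Y=0$. The second implies the third by Corollary~\ref{cor:identities}.

Assume that $XWX=W^+$ and put $P=WW^+$. Then $(WX)^2=P$ and $PWX=WX$, so
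\[(WX-P)(I+WX)=0.\]
By Lemma~\ref{lem:product}, $WX=P$. Moreover $\nullsp{X}\subset\nullsp{XWX}=\nullsp{W^+}$, and the two spaces are equal because $\rank X\le\rank W=\rank W^+$. Thus $W^+(I-P)=0$ gives $X(I-P)=0$, and $X=XP=XWX=W^+$.
\end{proof}

\begin{remark}
Both equivalences are known. The first is~\cite[Theorem~6.3]{Ked}. It is derived there from Tian's criterion~\cite[Theorem~11.1, $\langle37\rangle$]{Tian}, by which the reverse order law is equivalent to $ABB^+A^+AB=(B^+A^+)^+$. Applied to the pair $(B^+,A^+)$, that criterion is the equivalence of the first and third conditions, so the argument above reproves it as well.
\end{remark}

\section{Uniqueness of Solutions}
\begin{corollary}
For a fixed SVD of $W$, a solution $X$ determines the matrices $X_1,\ldots,X_t,E$ in~\eqref{eq:blocks}. If all positive singular values of $W$ are simple, then the solutions form $2^r$ disjoint affine subspaces, each of dimension $(m-r)(n-r)$ over $\bK$.
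\end{corollary}

\begin{proof}
We have $X_i=\sigma_iV_i^*XU_i$ and $E=V_0^*XU_0$. If every $s_i$ equals $1$, then $t=r$ and $X_i=\pm1$, while $E$ is free.
\end{proof}

The first claim is~\cite[Lemma~7.1]{Ked}. The dimension given in~\cite[Section~7]{Ked} is $r(m+n-r)$. That number is the dimension of the kernel of the map $Y\mapsto P_{\nullsp{W}}YP_{\nullsp{W^*}}$, whereas the families of solutions are translates of its image.

\section{Examples}
By Theorem~\ref{thm:rol}, the equation $XWX=W^+$ is equivalent to~\eqref{eq:riccati} when $W=AB$ and $X=B^+A^+$. The equivalence for arbitrary $X$, stated in~\cite[Remark~6.5]{Ked}, does not hold.

\begin{example}
Let
\[W=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad X=\begin{bmatrix}0&1\\ \frac12&0\end{bmatrix}.\]
Then
\[XWX=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix}=W^+,\qquad\text{but}\qquad
XWW^*WX=\begin{bmatrix}4&0\\0&\frac12\end{bmatrix}\neq W^*.\]
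\end{example}

The associativity trick explains the difference. Applied to $XWX=W^+$, it yields only $W^+WX=XWW^+$. This separates the null spaces from their orthogonal complements, but it does not separate distinct positive singular values from one another.

\end{document}
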